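# Hidden Convexity of Policy Dual Averaging: Global Convergence for Convex Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theory of policy mirror descent (PMD) and policy dual averaging (PDA) over continuous action spaces assumes that the action-value functions are convex in the action. This assumption can fail after one iteration, even for linear dynamics with convex costs. We show that PDA does not need it. The weighted sum of the value functions of the iterates stays within a fixed small distance of the optimal value function of a regularized problem, although the weights grow geometrically. For linear systems with convex costs and smooth noise, it follows that every PDA subproblem is strongly convex, and that the last iterate converges linearly to the optimal value over all feedback policies, at all states simultaneously. With exploration noise, we obtain polynomial iteration bounds for deterministic systems, for costs of quadratic growth, and for noisy nonconvex critics. PMD behaves differently. On a problem with one state variable and a piecewise linear convex cost, it never approaches the optimal value under any stepsizes allowed by its standard rule, while PDA converges linearly from the same initial policy.

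## 1 Introduction

Policy optimization methods solve a Markov decision process (MDP) by alternating two steps. They evaluate the action-value function $Q^\pi$ of the current policy, which can be done by simulation, and then update the action at each state by solving an optimization problem. With finitely many actions, these problems are convex and the methods converge to a globally optimal policy [2, 3]. With continuous actions, the update may be nonconvex. A useful guarantee must then show both that the policies approach the optimum and that the updates can be computed.

Convex stochastic control is the natural class on which to ask for such a guarantee. Here the dynamics are affine and the cost is jointly convex in state and action. The class includes inventory models, regulation under input constraints, and the linear quadratic regulator (LQR). Its optimal value functions are convex, and value iteration preserves convexity. Policy evaluation does not: the value function of a nonlinear policy is generally nonconvex.

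Ju and Lan [1] extended PMD to general state and action spaces and introduced PDA. For both methods they prove linear convergence when the advantage functions are convex in the action. When these functions are only weakly convex, they keep the subproblems convex by adding enough regularization to offset the worst-case curvature. The resulting guarantee is local, and it holds at an iteration that depends on the state. The actor-accelerated version of PDA [4] also assumes convexity for its global guarantee. Example 2.8 below shows that convex control problems fall into the weakly convex case.

Other global results rely on more specific structure. Fazel et al. [5] treat LQR with linear policies, and Han et al. [6] treat small nonlinear perturbations of it. Bhandari and Russo [7] and Chen et al. [8] give landscape conditions for parameterized policy classes and verify them for classes such as linear and base-stock policies. Chen and Agazzi [9] exhibit local minima for LQR with nonlinear policies and avoid them by a homotopy in the discount factor. In continuous time, Reisinger et al. [10] obtain linear convergence to a stationary point under conditions such as a short horizon or strong discounting. Zhou and Lu [11] obtain global convergence of a gradient flow under a curvature condition on the Hamiltonian and regularity assumptions along the flow. These results do not cover general convex costs and unrestricted feedback policies in discrete time.

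This paper makes two contributions. The first is a global theory of PDA for convex control. PDA never minimizes an individual $Q^{\pi_t}$. It minimizes a weighted sum of them, and we prove that the nonconvex parts of the summands almost cancel. With suitable weights, all subproblems are strongly convex and the values converge linearly (Theorem 3.4). The algorithm itself is unchanged. We need no smoothness or strong convexity of the cost, no restriction on the discount factor, and no distribution mismatch coefficient. The transition kernel must be smooth in the action. When it is not, exploration noise supplies the smoothness at a polynomial cost in iterations (Theorems 3.6 and 3.7). The cancellation also survives stochastic policy evaluation and inexact subproblem solutions (Theorem 3.8). To our knowledge, these are the first global guarantees for policy optimization with convex subproblems at this level of generality.

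The second contribution is a separation between the two methods. PDA and PMD coincide in the tabular setting with entropy, and their guarantees in [1] are largely parallel. We construct a convex control problem on which PDA converges linearly, while PMD from the same constant policy keeps an optimality gap of at least $1/2$ forever (Theorem 4.1).

Two earlier ideas are closest to our analysis. Müller and Cayci [12] show that, in finite MDPs, the continuous-time natural policy gradient flow traces the optimal policies of regularized problems. Nanda and Chen [13] view PDA in finite MDPs as a smoothed policy iteration on an averaged critic, and prove linear convergence in the supremum norm with geometric weights. In both works the subproblems are convex from the outset. Our new ingredient is a discrete-time tracking bound for the *unnormalized* sum of value functions, which transfers convexity from the regularized optimal problems to the subproblems. The averaging of critic errors is familiar from [14], and our smoothing devices are adapted from [15, 16].

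Section 2 describes the problem class. Section 3 analyzes PDA, Section 4 gives the counterexample for PMD, and Section 5 concludes.

### 1.1 Notation and Terminology

The norm $\|\cdot\|$ is Euclidean, $D(a,a')=\frac12\|a-a'\|^2$, $x_+=\max\{x,0\}$, and $\rho(A)$ is the spectral radius of $A$. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. It is $L$-smooth if its gradient is $L$-Lipschitz, in which case $f+\frac L2\|\cdot\|^2$ is convex. For a weight function $w\ge1$, we write $\|v\|_w=\sup_s|v(s)|/w(s)$. Inequalities between functions hold pointwise.

## 2 Problem of Interest

### 2.1 Markov Decision Processes

Consider an MDP with a Borel state space $\mathcal S$, a closed convex action set $\mathcal A\subseteq\mathbb R^n$, a transition kernel $P$, a measurable cost $c\ge0$, and a discount factor $\gamma\in(0,1)$. A policy is a measurable map $\pi:\mathcal S\to\mathcal A$. Write $Pv(s,a)=\int v(s')P(ds'|s,a)$ and $P^\pi v(s)=Pv(s,\pi(s))$. The value, action-value and advantage functions are

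$$V^\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_s\,c(s_t,a_t),\qquad Q^\pi=c+\gamma PV^\pi,\qquad \psi^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).$$

Fix an initial policy $\pi_0$ and put $r(s,a)=D(\pi_0(s),a)$. Let $\mathcal D^\pi$ be the value function of $\pi$ under the cost $r$. Define

$$V^*=\inf_\pi V^\pi,\qquad U_\tau=\inf_\pi\{\tau V^\pi+\mathcal D^\pi\},\quad \tau>0.$$

Thus $U_\tau$ is the optimal value for the regularized cost $\tau c+r$. We assume that these infima are attained at all states by policies $\pi^*$ and $\pi^*_\tau$. Section 2.2 verifies this for our applications.

Call $\pi$ *improving* if $V^\pi\le V^{\pi_0}$. The policy $\pi^*$ is improving. So is $\pi^*_\tau$, because $\tau V^{\pi^*_\tau}\le U_\tau\le\tau V^{\pi_0}$.

**Assumption 2.1 (growth).** Each $Q^{\pi_0}(s,\cdot)$ is finite and continuous. There are a measurable $w\ge1$, constants $\Delta,\bar D>0$ and $H\ge1$, and a measurable family of compact convex sets $\mathcal A(s)\subseteq\mathcal A$ such that $V^{\pi_0}-V^*\le\Delta w$ and every improving policy satisfies

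$$\pi(s)\in\mathcal A(s),\qquad r(s,\pi(s))\le\bar Dw(s),\qquad \sum_{t\ge0}\gamma^t\,\mathbb E_s^\pi w(s_t)\le Hw(s).$$

For bounded costs and compact $\mathcal A$, one takes $w=1$, $\mathcal A(s)=\mathcal A$ and $H=1/(1-\gamma)$. A nonconstant weight is needed only in Theorem 3.7.

**Assumption 2.2 (smooth transitions).** There is $L>0$ such that $Pv(s,\cdot)$ is $L\|v\|_w$-smooth on $\mathcal A(s)$, for every $s$ and every measurable $v$ with $\|v\|_w<\infty$.

**Assumption 2.3 (convex regularization path).** The function $\tau c(s,\cdot)+\gamma PU_\tau(s,\cdot)$ is convex for every $s$ and every $\tau>0$.

Assumption 2.3 concerns only optimal value functions. It imposes nothing on $Q^\pi$ for the policies that an algorithm visits.

We use the following form of the performance difference argument.

**Lemma 2.4.** *Under Assumption 2.1, let $\pi$ be improving and let $f=g+\gamma P^\pi f$ with $\|f\|_w<\infty$. If $g\le0$, then $f\le0$. If $g\ge-\lambda w$ for some $\lambda\ge0$, then $f\ge-\lambda Hw$.*

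*Proof.* Iterating the identity gives $f(s)=\sum_{t<T}\gamma^t\mathbb E^\pi_sg(s_t)+\gamma^T\mathbb E^\pi_sf(s_T)$. The last term tends to zero because $\sum_t\gamma^t\mathbb E_s^\pi w(s_t)$ converges. Both claims follow. ∎

### 2.2 Convex Stochastic Control

In a *convex control problem*, $\mathcal S\subseteq\mathbb R^d$ is closed and convex, $c$ is continuous and jointly convex, and

$$s_{t+1}=A_ts_t+B_ta_t+b_t. \tag{2.1}$$

The triples $(A_t,B_t,b_t)$ are i.i.d., and each realization maps $\mathcal S\times\mathcal A$ into $\mathcal S$. We always start from an affine policy $\pi_0$, for example a constant one.

We need a standard result of dynamic programming [17, Theorem 2]. Suppose that the kernel is weakly continuous, that the cost is nonnegative and continuous, and that every sublevel set of the cost meets $C\times\mathcal A$ in a compact set whenever $C\subseteq\mathcal S$ is compact. Then value iteration started at zero increases to the optimal value, and a stationary optimal policy exists. For (2.1), this result always applies to $\tau c+r$. It applies to $c$ when $\mathcal A$ is compact or $c$ is coercive.

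**Lemma 2.5.** *Every convex control problem with an affine $\pi_0$ satisfies Assumption 2.3.*

*Proof.* The cost $\tau c+r$ is jointly convex. If $v\ge0$ is convex, then $Pv$ is jointly convex by (2.1). Partial minimization over $\mathcal A$ preserves convexity. Hence all value iterates are convex, and so is their limit $U_\tau$. Therefore $\tau c+\gamma PU_\tau$ is convex. ∎

The next two examples satisfy all three assumptions with $w=1$, $\mathcal A(s)=\mathcal A$, $H=1/(1-\gamma)$ and $\bar D=R^2/2$. In both, $\mathcal A$ is compact with diameter $R$, and $A_t=A$ and $B_t=B$ are fixed.

**Example 2.6 (Gaussian noise).** Let $\mathcal S=\mathbb R^d$, let $b_t$ be Gaussian with covariance $\Sigma\succ0$, let $c$ be convex and $M_c$-Lipschitz, and let $\gamma\rho(A)<1$. This allows $A=I$, as in inventory models with backlogging. Two policies driven by the same noise have states at distance at most $R\sum_{j<t}\|A^jB\|$ at time $t$. We may therefore take

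$$\Delta=M_cRH\Big(1+\sum_{j\ge0}\gamma^{j+1}\|A^jB\|\Big).$$

The second derivative of $Pv(s,\cdot)$ in a unit direction $e$ is $\mathbb E[v(s')(\langle Z,h\rangle^2-\|h\|^2)]$, where $Z$ is the standardized noise and $h=\Sigma^{-1/2}Be$. Since $\mathbb E|Z_1^2-1|<1$, we may take $L=\|\Sigma^{-1/2}B\|^2$.

**Example 2.7 (bounded noise).** Let $\mathcal S$ be compact, let $c$ be any continuous convex cost, and let $b_t$ have a compactly supported $C^2$ density $\varphi$. Differentiating under the integral gives $L=\|B\|^2\int\|\nabla^2\varphi\|$. This includes input-constrained quadratic regulation of a stable system.

In contrast, the convexity assumption of [1] can fail at the first iterate, however small the step.

**Example 2.8.** Let $\mathcal S=[-2,2]$, $a=(u,z)\in[-1,1]\times[0,1]$, $s'=u+b$, $c=(s-z)_++1-z$ and $\pi_0=0$. The first step of either PDA or PMD, with stepsize $\beta<1/2$, minimizes $\beta Q^{\pi_0}+r$. It selects a state-independent $u$ and sets $z$ to the projection of $s$ onto $[\beta,2\beta]$. Up to a constant, $V^{\pi_1}$ therefore equals

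$$\phi(s)=-(s-\beta)_++2(s-2\beta)_+.$$

If $b$ has a continuous density $\varphi$ that is positive exactly on $(-\frac12,\frac12)$, then $\partial_u^2Q^{\pi_1}=\gamma[2\varphi(2\beta-u)-\varphi(\beta-u)]$. This is negative for $\beta-\frac12<u<2\beta-\frac12$.

Such nonconvexity is a computational obstacle. Remove the noise, let $s$ and $u$ be vectors, apply this construction to each of $\pm s_j$, and add $|\langle p,s\rangle|$ to the cost. Minimizing $Q^{\pi_1}$ then requires minimizing $\sum_j[\phi(u_j)+\phi(-u_j)]+|\langle p,u\rangle|$. Each bracket is minimal exactly at $u_j=\pm2\beta$, so this decides the NP-complete partition problem for $p$.

## 3 Policy Dual Averaging

We first analyze PDA with exact policy evaluation. We then remove the smoothness requirement on the transitions and allow errors in evaluation.

### 3.1 The Generic Algorithmic Scheme

The method is that of [1], with the Euclidean distance and the regularization parameter fixed at one.

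> **Algorithm 3.1 (PDA).** Given $\pi_0$ and weights $\beta_k>0$, for $k=0,1,\ldots$ set
> $$\pi_{k+1}(s)\in\operatorname*{arg\,min}_{a\in\mathcal A(s)}\Big\{\Psi_k(s,a):=\sum_{t=0}^k\beta_t\psi^{\pi_t}(s,a)+r(s,a)\Big\},\qquad s\in\mathcal S. \tag{3.1}$$

For now, (3.1) denotes a global minimizer of a possibly nonconvex function. Define

$$\tau_k=\sum_{t=0}^k\beta_t,\qquad W_k=\sum_{t=0}^k\beta_tV^{\pi_t},\qquad m_k(s)=\min_{a\in\mathcal A(s)}\Psi_k(s,a),$$

with $\Psi_{-1}=r$ and $m_{-1}=0$. The analysis starts from the identity

$$\Psi_k(s,a)=\tau_kc(s,a)+r(s,a)+\gamma PW_k(s,a)-W_k(s). \tag{3.2}$$

It says that $m_k$ is the Bellman residual of $W_k$ in the regularized problem whose solution is $U_{\tau_k}$.

The first lemma is the descent property of [1, Proposition 4.2], expressed in terms of $m_k$.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, the iterates are well defined and improving, and*

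$$\beta_k(V^{\pi_{k+1}}-V^{\pi_k})\le m_k-m_{k-1}\le0,\qquad k\ge0. \tag{3.3}$$

*Proof.* Suppose that $\pi_0,\ldots,\pi_k$ are improving. Then $\|V^{\pi_t}-V^{\pi_0}\|_w\le\Delta$ for $t\le k$, so $Q^{\pi_t}=Q^{\pi_0}+\gamma P(V^{\pi_t}-V^{\pi_0})$ is continuous on $\mathcal A(s)$. Hence (3.1) has a measurable solution.

Since $\psi^{\pi_k}(s,\pi_k(s))=0$, we have $m_k(s)\le\Psi_k(s,\pi_k(s))=m_{k-1}(s)$. On the other hand,

$$m_k(s)=\Psi_k(s,\pi_{k+1}(s))\ge m_{k-1}(s)+\beta_k\psi^{\pi_k}(s,\pi_{k+1}(s)).$$

Let $Tv=c(\cdot,\pi_{k+1}(\cdot))+\gamma P^{\pi_{k+1}}v$. We have shown that $\beta_k(TV^{\pi_k}-V^{\pi_k})\le m_k-m_{k-1}\le0$. As $T$ is monotone and $V^{\pi_k}\ge0$, it follows that $T^j0\le T^jV^{\pi_k}\le TV^{\pi_k}$ for all $j\ge1$. Letting $j\to\infty$ gives $V^{\pi_{k+1}}\le TV^{\pi_k}$. This proves (3.3) and shows that $\pi_{k+1}$ is improving. ∎

In particular, $-\tau_k\Delta w\le m_k\le0$. We next compare $W_k$ with the optimal value functions.

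**Proposition 3.2.** *Under Assumptions 2.1 and 2.2,*

$$0\le W_k-U_{\tau_k}\le H\|m_k\|_w\,w, \tag{3.4}$$

$$0\le W_k-\tau_kV^*\le H(\bar D+\|m_k\|_w)\,w. \tag{3.5}$$

*Proof.* For an improving $\pi$, put $f^\pi=\tau_kV^\pi+\mathcal D^\pi-W_k$. Assumption 2.1 gives $\mathcal D^\pi\le H\bar Dw$ and $\|f^\pi\|_w\le\tau_k\Delta+H\bar D$. By (3.2),

$$f^\pi=\Psi_k(\cdot,\pi(\cdot))+\gamma P^\pi f^\pi.$$

For $\pi=\pi_{k+1}$, the first term on the right equals $m_k\le0$. Lemma 2.4 gives $f^{\pi_{k+1}}\le0$, and hence $U_{\tau_k}\le W_k$.

For every improving $\pi$, that term is at least $m_k$, so $f^\pi\ge-H\|m_k\|_ww$. Taking $\pi=\pi^*_{\tau_k}$ completes (3.4). Taking $\pi=\pi^*$ gives the upper bound in (3.5), whose lower bound is immediate. ∎

To obtain convexity, we must make $m_k$ small in absolute terms, even as $\tau_k$ grows exponentially. This is possible because (3.3) bounds $m_k$ by a small multiple of the cumulative optimality gap, while (3.5) bounds that gap in terms of $m_k$.

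**Lemma 3.3.** *Under Assumptions 2.1 and 2.2, let $0<\theta\le1/(2H)$ and*

$$\beta_k=\frac{\theta H\bar D}{\Delta}(1-\theta)^{-k}. \tag{3.6}$$

*Then, for all $k\ge0$,*

$$\|m_k\|_w\le4\theta H\bar D\qquad\text{and}\qquad\|W_k-U_{\tau_k}\|_w\le4\theta H^2\bar D. \tag{3.7}$$

*Proof.* Let $g_t=V^{\pi_t}-V^*\ge0$, and note that $\beta_t-\beta_{t-1}=\theta\beta_t$. Summing (3.3) and then summing by parts, we obtain

$$0\le-m_k\le\sum_{t=0}^k\beta_t(g_t-g_{t+1})\le\beta_0g_0+\theta\sum_{t=1}^k\beta_tg_t\le\theta H\bar Dw+\theta(W_k-\tau_kV^*).$$

By (3.5), $\|m_k\|_w\le2\theta H\bar D+\theta H\|m_k\|_w$. Since $\|m_k\|_w$ is finite and $\theta H\le\frac12$, the first bound follows. The second follows from (3.4). ∎

No convexity has been used so far. We now state the main result.

**Theorem 3.4.** *Suppose that Assumptions 2.1–2.3 hold, and run PDA with the weights (3.6) and*

$$\theta=\frac1{2H+8LH^2\bar D}.$$

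*Then the following hold for every $k\ge0$ and every $s\in\mathcal S$.*

*a) The objective $\Psi_k(s,\cdot)$ is $\frac12$-strongly convex on $\mathcal A(s)$.*

*b) $V^{\pi_k}(s)-V^*(s)\le4\Delta(1-\theta)^kw(s)$.*

*Proof.* Rewrite (3.2) as

$$\Psi_k=r+\big[\tau_kc+\gamma PU_{\tau_k}\big]+\gamma P(W_k-U_{\tau_k})-W_k.$$

As functions of $a$, the first term is 1-strongly convex, the second is convex by Assumption 2.3, and the last is constant. By Assumption 2.2 and (3.7), the third is smooth with constant at most $4\theta LH^2\bar D\le\frac12$. This proves a).

For b), let $g_k=V^{\pi_k}-V^*$. The values are nonincreasing in $k$, and $\|m_k\|_w\le2\bar D$. Hence (3.5) gives $\tau_k\|g_k\|_w\le3H\bar D$. Moreover,

$$\tau_k\ge\frac{\beta_k-\beta_0}{\theta}=\frac{H\bar D}{\Delta}\big((1-\theta)^{-k}-1\big).$$

Therefore $((1-\theta)^{-k}-1)\|g_k\|_w\le3\Delta$. Adding $\|g_k\|_w\le\Delta$ finishes the proof. ∎

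Three remarks are in order. First, part a) removes the need for global optimization. By induction on $k$, any procedure that returns a stationary point of (3.1) generates exactly these iterates.

Second, in Example 2.6 a single policy is $\epsilon$-optimal at every state after

$$O\left(\Big[\frac1{1-\gamma}+\frac{R^2\|\Sigma^{-1/2}B\|^2}{(1-\gamma)^2}\Big]\log\frac{4\Delta}\epsilon\right)$$

policy evaluations. Neither dimension appears explicitly, and the cost function enters only through the logarithm.

Third, bounding the negative curvature of each $Q^{\pi_t}$ separately would require regularization proportional to $\tau_k$. That is the choice made in [1, Theorem 4.5], and it prevents the effect of the regularizer from vanishing. The proof above shows that the negative curvature of the whole sum stays bounded as $\tau_k\to\infty$.

### 3.2 PDA for Systems without Smoothing Noise

Assumption 2.2 can fail when the noise is discrete, degenerate or absent. We restore it by perturbing the action before executing it. The resulting *explored problem* has the expected cost and transition of the perturbed action, and we denote its values by $V_\sigma^\pi$ and $V_\sigma^*$. A policy of the explored problem is a randomized policy of the original problem with the same value.

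First consider an arbitrary convex control problem with compact $\mathcal S$ and compact, full-dimensional $\mathcal A$. After translating and rescaling, we may assume that

$$0\le c\le1,\qquad\{\|a\|\le1\}\subseteq\mathcal A\subseteq\{\|a\|\le R\},\qquad\mathcal S\subseteq\{\|s\|\le R\}. \tag{3.8}$$

Take $\pi_0=0$ and $H=1/(1-\gamma)$. Let $\omega>0$ be such that the first positive zero of $\cos(\omega x)$ is $n^{-1/2}$, so that $4\omega^2<10n$. Let $\zeta$ have density $\varphi=\chi^2$, where $\chi(x)=\prod_in^{1/4}\cos(\omega x_i)$ on $[-n^{-1/2},n^{-1/2}]^n$ and $\chi=0$ elsewhere. Then $\zeta\in\mathcal A$. For $\sigma\in(0,1)$, we execute the feasible action $(1-\sigma)a+\sigma\zeta$ and write

$$\mathcal Eg(s,a)=\mathbb E\,g(s,(1-\sigma)a+\sigma\zeta),\qquad L_\sigma=10n/\sigma^2.$$

The explored problem has cost $\mathcal Ec$ and transition operator $\mathcal EP$. It is again a convex control problem.

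**Lemma 3.5.** *Assume (3.8).*

*a) If $g(s,\cdot)$ is measurable with values in an interval of length $\lambda$, then $\mathcal Eg(s,\cdot)$ is $\lambda L_\sigma$-smooth and its gradient has norm at most $\lambda\sqrt{L_\sigma}/2$.*

*b) $V^*_\sigma\le V^*+\sigma H$.*

*Proof.* a) The density $\varphi$ has compact support and a Lipschitz gradient. For a unit vector $e$, both $\partial_e\varphi$ and $\partial_e^2\varphi$ therefore integrate to zero. Direct integration gives $\int(\partial_e\chi)^2=\omega^2$. By the Cauchy–Schwarz inequality,

$$\int(\partial_e\varphi)_+=\int|\chi\,\partial_e\chi|\le\omega.$$

Since $\chi$ is log-concave, $\partial_e^2\varphi=2(\partial_e\chi)^2+2\chi\,\partial_e^2\chi\le4(\partial_e\chi)^2$ almost everywhere, so $\int(\partial_e^2\varphi)_+\le4\omega^2$. Now differentiate

$$\mathcal Eg(s,a)=\sigma^{-n}\int g(s,u)\,\varphi\Big(\frac{u-(1-\sigma)a}\sigma\Big)du.$$

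The first and second directional derivatives are at most $\lambda\omega/\sigma$ and $4\lambda\omega^2/\sigma^2$ in absolute value.

b) Let $J_j$ and $J_j^\sigma$ be the value iterates of the two problems, started at zero. We show by induction that

$$J_j^\sigma((1-\sigma)s+\sigma y)\le(1-\sigma)J_j(s)+\sigma H\qquad\text{for all }s,y\in\mathcal S.$$

Choosing $a$ at the state $(1-\sigma)s+\sigma y$ produces the state-action pair $(1-\sigma)(s,a)+\sigma(y,\zeta)$. Its cost is at most $(1-\sigma)c(s,a)+\sigma$. Its successor is the same convex combination of the successors of $(s,a)$ and $(y,\zeta)$. Minimizing over $a$ and using $1+\gamma H=H$ gives the induction step. Finally, set $y=s$ and let $j\to\infty$. ∎

**Theorem 3.6.** *Consider any convex control problem satisfying (3.8), and let $\epsilon\in(0,1)$ and $\sigma=\epsilon/(2H)$. On the explored problem, PDA with the weights of Theorem 3.4 has only $\frac12$-strongly convex subproblems. It achieves $V_\sigma^{\pi_k}\le V^*+\epsilon$ within $O(nR^2H^4\epsilon^{-2}\log(8H/\epsilon))$ iterations.*

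*Proof.* By Lemmas 2.5 and 3.5, Theorem 3.4 applies with $w=1$, $\Delta=H$, $\bar D=R^2/2$ and $L=2L_\sigma$. Run it to accuracy $\epsilon/2$ and use Lemma 3.5 b). ∎

We next treat the unbounded setting of LQR, with the quadratic cost replaced by a general convex one. Let $\mathcal S=\mathbb R^d$, $\mathcal A=\mathbb R^n$ and $s_{t+1}=As_t+Ba_t+b_t$, where $\mathbb E\|b_t\|^2<\infty$. The noise may be zero and $A$ may be unstable. Suppose that $c$ is convex and that, for some $\alpha,\bar\alpha>0$,

$$\alpha(\|s\|^2+\|a\|^2)\le c(s,a)\le\bar\alpha(1+\|s\|^2+\|a\|^2). \tag{3.9}$$

Put $w(s)=1+\|s\|^2$. We execute $a+\sigma(\Xi s+\zeta)$, where the matrix $\Xi$ and the vector $\zeta$ have fresh independent standard normal entries. This perturbation is affine in $s$, so the explored problem is a convex control problem. Given $s$, the perturbation equals $\sigma\sqrt{w(s)}Z$ with $Z$ standard normal. Its variance thus grows at the same rate as the value functions.

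**Theorem 3.7.** *Assume (3.9), and let $\pi_0(s)=K_0s$ with $\sqrt\gamma\,\rho(A+BK_0)<1$. For every $\epsilon\in(0,1)$, one can choose $\sigma$, balls $\mathcal A(s)$ and weights (3.6) so that PDA on the explored problem has only $\frac12$-strongly convex subproblems and achieves*

$$V^{\pi_k}_\sigma(s)\le V^*(s)+\epsilon(1+\|s\|^2)\qquad\text{for all }s\in\mathbb R^d$$

*within $O(\epsilon^{-2}\log(2/\epsilon))$ iterations. The implied constant depends only on the problem data and $K_0$.*

*Proof.* Below, $C$ denotes constants independent of $\sigma\in(0,1)$ and of the initial state $s$.

We first compare the two problems. Stability and (3.9) give $V^*\le V^{\pi_0}\le Cw$. Let $(x_t,u_t)$ be the trajectory of $\pi\in\{\pi_0,\pi^*\}$ in the original problem. By (3.9),

$$\sum_t\gamma^t\,\mathbb E[w(x_t)+\|u_t\|^2]\le Cw(s).$$

Drive the explored system with the same $b_t$ and the control $a_t=u_t+K_0e_t$, where $e_t=s_t-x_t$. Then $e_0=0$ and

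$$e_{t+1}=(A+BK_0)e_t+\sigma\sqrt{w(s_t)}\,BZ_t.$$

The noise terms are martingale differences. Stability therefore gives, for every $T$,

$$\sum_{t\le T}\gamma^t\mathbb E\|e_t\|^2\le C\sigma^2\sum_{t\le T}\gamma^t\mathbb E\,w(s_t)\le2C\sigma^2\sum_{t\le T}\gamma^t\mathbb E[w(x_t)+\|e_t\|^2].$$

For small $\sigma$, we conclude that $\sum_t\gamma^t\mathbb E\|e_t\|^2\le C\sigma^2w(s)$. The same bound then holds for the difference between the executed action and $u_t$. Convexity and (3.9) imply $|c(y)-c(y')|\le C(1+\|y\|+\|y'\|)\|y-y'\|$. By the Cauchy–Schwarz inequality, the two total costs differ by at most $C\sigma w(s)$.

For $\pi=\pi_0$, the control above is $K_0s_t$. Hence $V_\sigma^{\pi_0}\le\Delta w$ for some $\Delta$ independent of $\sigma$. For $\pi=\pi^*$, the control depends only on past noise. Its cost is therefore at least every value iterate of the explored problem, and so at least $V^*_\sigma$. Thus $V_\sigma^*\le V^*+C\sigma w$.

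It remains to check Assumptions 2.1 and 2.2 for the explored problem. The initial action-value function is finite and convex, hence continuous. By Jensen's inequality, the explored cost obeys the lower bound in (3.9). Every improving policy consequently satisfies $\alpha\|\pi(s)\|^2\le\Delta w(s)$ and $\alpha\sum_t\gamma^t\mathbb E\|s_t\|^2\le\Delta w(s)$. Assumption 2.1 thus holds with

$$\mathcal A(s)=\{a:\alpha\|a\|^2\le\Delta w(s)\},\qquad\bar D=2\Delta/\alpha,\qquad H=(1-\gamma)^{-1}+\Delta/\alpha.$$

The second derivative of $a\mapsto\mathbb E\,v(s')$ in a unit direction $e$ is

$$\frac{\mathbb E[v(s')(\langle Z,e\rangle^2-1)]}{\sigma^2w(s)}.$$

For $a\in\mathcal A(s)$, we have $w(s')\le Cw(s)(1+\|Z\|^2+\|b\|^2)$. Since $Z$ and $b$ are independent, Assumption 2.2 holds with $L=C/\sigma^2$. Choose $\sigma$ to be a small multiple of $\epsilon$ and apply Theorem 3.4. ∎

### 3.3 Function Approximation in PDA

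We return to the setting (3.8) and allow errors in both steps of the method. Let

$$q_t=c+\gamma PV_\sigma^{\pi_t}$$

be the value of executing a given action and following the explored policy $\pi_t$ afterwards. The action-value function of the explored problem is $\mathcal Eq_t$.

At iteration $t$, policy evaluation returns a random function $\tilde q_t:\mathcal S\times\mathcal A\to[0,H]$ that is $\Lambda$-Lipschitz for some $\Lambda\ge1$. Let $\mathcal F_t$ be the history through this evaluation. We assume that

$$\big|\mathbb E[\tilde q_t(s,a)\mid\mathcal F_{t-1}]-q_t(s,a)\big|\le\varsigma\qquad\text{for all }(s,a). \tag{3.10}$$

The critics need not be convex or differentiable, and their variance need not be small.

Given $\epsilon\in(0,1)$ and a number of iterations $N$, set

$$\sigma=\frac{\epsilon}{2H},\qquad\tau=\frac{2HR^2}\epsilon,\qquad\beta=\frac\tau N,\qquad G=\frac{H\sqrt{L_\sigma}}2.$$

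The action $\pi_{k+1}(s)\in\mathcal A$ is the output of a deterministic, measurable solver applied to

$$\Phi_k(s,a)=\beta\sum_{t=0}^k\mathcal E\tilde q_t(s,a)+\tfrac12\|a\|^2.$$

We require only that the output be within distance $\beta G$ of the minimizer whenever $\Phi_k(s,\cdot)$ is $\frac12$-strongly convex. Since $\Phi_k(s,\cdot)$ is $(1+\tau HL_\sigma)$-smooth, polynomially many projected gradient steps suffice.

**Theorem 3.8.** *There is a universal constant $C$ with the following property. Assume (3.8) and (3.10), let $\delta\in(0,1)$, and suppose that*

$$\varsigma\le\frac{\epsilon^3}{1920\,nR^2H^4},\qquad N\ge C\,\frac{(d+n)n^2R^4H^{10}}{\epsilon^6}\log\frac{2\Lambda nRH}{\epsilon\delta}.$$

*Then, with probability at least $1-\delta$, every $\Phi_k(s,\cdot)$ with $k<N$ and $s\in\mathcal S$ is $\frac12$-strongly convex, and*

$$\frac1N\sum_{t=0}^{N-1}V_\sigma^{\pi_t}(s)\le V^*(s)+\epsilon\qquad\text{for all }s\in\mathcal S.$$

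*Proof.* Put $\Gamma=1/(4HL_\sigma)$. For large $C$, the hypotheses give $\tau\varsigma\le\Gamma/6$ and $N\beta^2G^2\le\Gamma/6$.

Let $\Phi_{-1}=\frac12\|a\|^2$. If $\Phi_{t-1}(s,\cdot)$ is $\frac12$-strongly convex for every $s$, let $\hat\pi_t(s)$ be its exact minimizer. Otherwise, let $\hat\pi_t=0$. The function $\hat\pi_t$ is $\mathcal F_{t-1}$-measurable. By Lemma 3.5 a), $\nabla_a\Phi_{t-1}$ is $\tau\Lambda\sqrt{L_\sigma}$-Lipschitz in $s$. Hence $\hat\pi_t$ is always $2\tau\Lambda\sqrt{L_\sigma}$-Lipschitz.

We first bound the accumulated errors. Let $e_t=\tilde q_t-\mathbb E[\tilde q_t\mid\mathcal F_{t-1}]$, and consider

$$X_k(s,a)=\beta\sum_{t=0}^ke_t(s,a),\qquad Y_k(s)=\beta\sum_{t=0}^k\mathcal Ee_t(s,\hat\pi_t(s)).$$

For fixed arguments, both are martingales with increments bounded by $\beta H$. Both are Lipschitz in their arguments with constant $\Lambda'=2\tau\Lambda(1+2\tau\Lambda\sqrt{L_\sigma})$. By the maximal Azuma–Hoeffding inequality, each exceeds $\Gamma/12$ in absolute value for some $k<N$ with probability at most $2\exp(-N\Gamma^2/(288\tau^2H^2))$.

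Take a union bound over a $\Gamma/(12\Lambda')$-net of $\mathcal S\times\mathcal A$ with at most $(1+48R\Lambda'/\Gamma)^{d+n}$ points. For the stated $N$, with probability at least $1-\delta$ we have $|X_k|,|Y_k|\le\Gamma/6$ everywhere, for all $k<N$. Adding the bias gives

$$\Big|\beta\sum_{t=0}^k(\tilde q_t-q_t)(s,a)\Big|\le\frac\Gamma3,\qquad\Big|\beta\sum_{t=0}^k\mathcal E(\tilde q_t-q_t)(s,\hat\pi_t(s))\Big|\le\frac\Gamma3. \tag{3.11}$$

On this event, we prove strong convexity by induction. Suppose that it holds for $\Phi_{-1},\ldots,\Phi_{k-1}$ at every state. For $j\le k$, define

$$\tilde\Psi_j(s,a)=\Phi_j(s,a)-\beta\sum_{t=0}^j\mathcal E\tilde q_t(s,\hat\pi_t(s)),\qquad\tilde m_j(s)=\min_a\tilde\Psi_j(s,a).$$

We have $\tilde m_{-1}=0$ and $\tilde\Psi_j(s,\hat\pi_j(s))=\tilde m_{j-1}(s)$. With $x=\|a-\hat\pi_j(s)\|$, the induction hypothesis and Lemma 3.5 a) give

$$\tilde\Psi_j(s,a)\ge\tilde m_{j-1}(s)+\tfrac14x^2-\beta Gx\ge\tilde m_{j-1}(s)-\beta^2G^2.$$

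Therefore $|\tilde m_k|\le N\beta^2G^2\le\Gamma/6$.

Let $\Psi_k$, $W_k$ and $U_{\tau_k}$ be defined as before for the explored problem, using the actual policies $\pi_t$ and the weights $\beta_t=\beta$. Since $\|\pi_t(s)-\hat\pi_t(s)\|\le\beta G$ for $t\le k$, and $\mathcal Eq_t(s,\cdot)$ is $G$-Lipschitz, (3.11) yields

$$|\Psi_k-\tilde\Psi_k|\le\tfrac23\Gamma+N\beta^2G^2\le\tfrac56\Gamma.$$

Thus $|\min_a\Psi_k|\le\Gamma$. By (3.2), this bounds the Bellman residual of $W_k$. The Bellman operator is a $\gamma$-contraction, so

$$\|W_k-U_{\tau_k}\|_\infty\le H\Gamma. \tag{3.12}$$

Now write

$$\Phi_k=\tfrac12\|a\|^2+\mathcal E\big[\tau_kc+\gamma PU_{\tau_k}\big]+\mathcal E\Big[\gamma P(W_k-U_{\tau_k})+\beta\sum_{t=0}^k(\tilde q_t-q_t)\Big].$$

The second term is convex by Lemma 2.5. The function in the last bracket is bounded in absolute value by $\gamma H\Gamma+\Gamma/3\le H\Gamma$. By Lemma 3.5 a), the last term is smooth with constant $2H\Gamma L_\sigma=\frac12$. This completes the induction.

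Finally, (3.12) at $k=N-1$ gives

$$W_{N-1}\le U_\tau+H\Gamma\le\tau V_\sigma^*+\tfrac12HR^2+H\Gamma\le\tau V^*_\sigma+HR^2.$$

Divide by $\tau$ and apply Lemma 3.5 b). ∎

Consequently, drawing one of the $N$ policies uniformly at the start of an episode is $\epsilon$-optimal from every initial state. We have not tried to optimize the exponents. The bias condition (3.10) is uniform over states, and is therefore stronger than the averaged condition in [1]. In return, no curvature condition is placed on the critics.

## 4 Policy Mirror Descent

PMD uses only the latest action-value function and moves its prox-center at every step:

$$\pi_{k+1}(s)\in\operatorname*{arg\,min}_{a\in\mathcal A}\Big\{Q^{\pi_k}(s,a)+\frac1{\eta_k}D(\pi_k(s),a)\Big\}. \tag{4.1}$$

The stepsize condition of [1, Lemma 3.1] is $\eta_k\le1/\mu_Q$, where $\mu_Q$ makes $Q^\pi(s,\cdot)+\frac{\mu_Q}2\|\cdot\|^2$ convex for all $\pi$ and $s$. We show that Theorem 3.4 has no counterpart under this condition. We give PMD exact evaluations and exact global minimizers, with ties broken lexicographically.

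Fix an even $C^2$ density $\varphi$ supported in $[-\frac1{20},\frac1{20}]$, with $\varphi\ge10$ on $[-\frac1{100},\frac1{100}]$. Put $M=120\|\varphi'\|_\infty$. Since $\|\varphi\|_\infty\le\|\varphi'\|_\infty/20$, we have $M\ge24000$. Let

$$\gamma=\tfrac12,\qquad\mathcal S=[-3,2],\qquad a=(u,v,z)\in\mathcal A=[0,1]\times[0,2]\times[0,2M],$$

and define

$$\begin{aligned}c(s,a)&=u+v+20M\,g(s,a)_+,&\qquad g(s,a)&=v-2+Ms-z,\\ s'&=\ell(a)+b,\quad b\sim\varphi,&\qquad\ell(a)&=v-2u-\tfrac12.\end{aligned} \tag{4.2}$$

The initial policy is $\pi_0\equiv(1,2,0)$. This is an instance of Example 2.7, so PDA converges linearly with strongly convex subproblems. The action $(0,0,2M)$ has zero cost at every state, so $V^*=0$.

The construction makes positive states improve much faster than negative ones. Negative states then find it locally best to steer toward the positive states, and they stop reducing their own cost.

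**Theorem 4.1.** *For problem (4.2) and any stepsizes $0<\eta_k\le10^{-3}$, PMD satisfies*

$$V^{\pi_k}(s)-V^*(s)\ge\tfrac12\qquad\text{for all }k\ge0\text{ and all }s\le0.$$

*Moreover, $\mu_Q>10^3$, so this covers every sequence with $\eta_k\le1/\mu_Q$.*

*Proof.* Let $t_k=\sum_{j<k}\eta_j$. We have

$$Q^{\pi_k}(s,a)=c(s,a)+F_k(\ell(a)),\qquad F_k(x)=\tfrac12\int V^{\pi_k}(y)\varphi(y-x)\,dy.$$

Call a state *slow* if $s\le0$ and *fast* if $s>4/M$. At slow states, $g\le0$ for every action. All slow states therefore have the same subproblem, the same action $(u_k,v_k,0)$ and the same value $\bar V_k$. It suffices to prove that $v_k\ge\frac12$ for all $k$.

Let $\Pi$ denote projection onto the relevant interval. For a step from $(u,v,z)$ to $a^+=(u^+,v^+,z^+)$, the optimality conditions of (4.1) read

$$u^+=\Pi\big(u-\eta_k(1+2p)\big),\qquad v^+=\Pi\big(v-\eta_k(1-p+\nu)\big),\qquad z^+=\Pi(z+\eta_k\nu). \tag{4.3}$$

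Here $p=-F_k'(\ell(a^+))$ and $\nu\in[0,20M]$. We have $\nu=20M$ if $g(s,a^+)>0$, and we may take $\nu=0$ at slow states.

Let $\hat a$ solve (4.1) with the term $F_k$ deleted, so that $\hat a$ satisfies (4.3) with $p=0$. We will use the following observation:

$$\bar V_k\le6\ \text{ and }\ \ell(\hat a)\le-\tfrac14\quad\Longrightarrow\quad\pi_{k+1}(s)=\hat a. \tag{4.4}$$

Indeed, $F_k\ge0$ everywhere, and $F_k(\ell(a))=\bar V_k/2\le3$ whenever $\ell(a)\le-\frac1{20}$. Any action with $\ell(a)>-\frac1{20}$ satisfies $\|a-\hat a\|^2\ge\frac1{125}$. By strong convexity, such an action increases the remaining terms of (4.1) by at least $1/(250\eta_k)\ge4$, so it cannot be optimal.

*Initial phase.* Let $k_1$ be the first index with $t_{k_1}\ge\frac1{10}$, or $\infty$ if there is none. We claim that (4.4) applies at every state for $k<k_1$. If it applied at all earlier steps, then $u=1-t_k$ and $\ell\le2t_k-\frac12<-\frac14$ at every state. Slow states then lead only to slow states and cost at most 3, so $\bar V_k\le6$. Also $\ell(\hat a)\le2t_{k+1}-\frac12<-\frac14$, since $t_{k+1}\le0.101$. This proves the claim.

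In particular, $(u_k,v_k)=(1-t_k,2-t_k)$ during this phase, which settles the case $k_1=\infty$. Assume now that $k_1<\infty$. We show that the following statements hold for all $k\ge k_1$:

1. $g(s,\pi_k(s))\le0$ at every state.
2. $(u,v)=((1-t_k)_+,0)$ at every fast state.
3. $u_k\le(1-0.8t_k)_+$ and $v_k\ge\max\{2-1.1t_k,\frac12\}$.

At $k=k_1$, statement 3 is clear. During the initial phase, $v$ is nonincreasing and $z$ is nondecreasing at each state, so $g$ is nonincreasing. If $g>0$ at iteration $k_1$, then $\nu=20M$ at all earlier steps. This gives $z=2M$ and hence $g\le0$, a contradiction. So statement 1 holds. If $v>0$ at iteration $k_1$, then (4.3) gives $z\le2-v$, and therefore $0\ge g>Ms-4$. Such a state is not fast, which proves statement 2.

*Induction step.* Suppose that statements 1–3 hold at iteration $k$. Then $0\le V^{\pi_k}\le6$, and all fast states have a common value, which we write as $\bar V_k-J$. Thus

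$$V^{\pi_k}=\bar V_k-J\,\mathbf 1_{\{s>0\}}+h,$$

where $|h|\le6$ and $h$ vanishes outside $(0,4/M]$. Consequently,

$$F_k(x)=\tfrac12\bar V_k-\tfrac12J\int_{-\infty}^x\varphi+\tfrac12\int h(y)\varphi(y-x)\,dy. \tag{4.5}$$

By the choice of $M$, the last term is at most $0.005$ in absolute value, and its derivative is at most $0.1$ in absolute value.

Fast states lead only to slow states. Subtracting the Bellman equations at a slow and a fast state gives

$$J=u_k+v_k-(1-t_k)_++F_k(\ell(u_k,v_k,0))-\tfrac12\bar V_k.$$

Statement 3 implies $v_k-(1-t_k)_+\ge\frac12$. By (4.5), $J(1+q/2)\ge0.495$ for some $q\in[0,1]$, so $\frac14\le J\le6$. Differentiating (4.5), we obtain

$$\tfrac18\varphi(x)-0.1\le-F_k'(x)\le3\|\varphi\|_\infty+0.1\le M. \tag{4.6}$$

We now verify the three statements at iteration $k+1$. If $g(s,\pi_{k+1}(s))>0$, then $\nu=20M$, and (4.3) and (4.6) give $v^+\le v$ and $z^+\ge z$. Then $g$ has not increased, a contradiction. This proves statement 1.

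At a fast state, $\hat a$ has $(u,v)=((1-t_{k+1})_+,0)$, so $\ell(\hat a)\le-\frac12$. Statement 2 follows from (4.4).

At slow states, $p\ge-0.1$ and $\nu=0$. Hence $u_{k+1}\le(u_k-0.8\eta_k)_+$ and $v_{k+1}\ge v_k-1.1\eta_k$. It remains to exclude $v_{k+1}<\frac12$. In that case $t_{k+1}>15/11>5/4$, so $u_{k+1}=0$ and

$$\ell(a^+)=v_{k+1}-\tfrac12\in[-0.0011,0).$$

Then (4.6) gives $p\ge1.15$, and (4.3) gives $v_{k+1}\ge v_k\ge\frac12$. This contradiction completes the induction.

*The stepsize condition.* Consider the policy $\pi$ that plays $(1,2,0)$ on $[0.9,1.1]$ and $(0,0,2M)$ elsewhere. Both actions have $\ell=-\frac12$. Hence $V^\pi\ge18M^2$ on that interval, and $V^\pi=0$ elsewhere. The function $v\mapsto Q^\pi(0,(0,v,0))-v$ therefore vanishes at $v=1$ and $v=2$ and is at least $9M^2$ at $v=\frac32$. This forces $\mu_Q\ge72M^2>10^3$. ∎

An optimal policy for (4.2) has its stationary distribution supported on slow states. The gap therefore persists for the averaged objective used in [1]. By rescaling the cost, the threshold $10^{-3}$ can be replaced by any prescribed constant. The theorem does not cover steps that are large relative to the scale of the problem. With such steps PMD approaches policy iteration, and its subproblems are no longer guaranteed to be convex.

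## 5 Concluding Remarks

We have shown that the accumulated critic of PDA follows the optimal value functions of a family of regularized problems, with an error that remains small for all time. In convex control those functions are convex. PDA therefore reaches the optimal value over all feedback policies while solving only strongly convex subproblems, even though the individual action-value functions are nonconvex. PMD under its standard stepsize rule can fail on the same class.

Our bounds count policy evaluations and convex subproblems. They do not remove the cost of approximating an action-value function on a high-dimensional state space. It remains open whether the uniform bias condition (3.10) can be replaced by an average under an optimal policy, and whether a linear rate with convex subproblems is possible without any smoothing noise.
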